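# Doubly Robust Estimation with Fixed Effects and Unrestricted Feedback: The Smallest Attainable Bias Is of Order 1/T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel studies can remove time-constant confounding by placing fixed effects in the propensity score or in the outcome regression. Blackwell and Yamauchi (2021) suggested that, with repeated outcomes, one estimator might be valid whenever either model is right. We determine how far this is possible with $N$ units and $T$ periods when the unmodeled equation may depend on the whole past, with no mixing or stationarity condition. Exact double robustness is impossible for every $T$: a single distribution of binary treatments and outcomes satisfies both models, with constant effects that differ by $1/\{50(T+2)\}$. We construct an estimator for the effects of fixed-length treatment histories whose bias is $O(1/T)$ whenever each unit follows either a logit or probit propensity model or a linear outcome model. It requires sequential ignorability given the unit, overlap, boundedness, and within-unit variation in the regressors. For a constant effect without covariates, the minimax rate is $(NT)^{-1/2}+T^{-1}$, although each model alone permits $(NT)^{-1/2}$. When treatments and outcomes in that setting may be real-valued, the largest disagreement between the two models is asymptotically $\pi/T$ times the ratio of their noise standard deviations.

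## 1 Introduction

Units observed over time differ in stable ways that the analyst cannot measure, and they also react to their own experience. Causal analysis of a panel must deal with both features. One approach gives each unit a fixed effect in a dynamic outcome regression and leaves the treatment process unrestricted (Anderson and Hsiao 1981; Arellano and Bover 1995). Blackwell and Yamauchi (2021) instead put the fixed effect in the propensity score of a marginal structural model (MSM).

A researcher seldom knows which equation is correctly specified. When all confounders are measured, doubly robust estimators make the choice unnecessary (Robins, Rotnitzky and Zhao 1994; Bang and Robins 2005). Blackwell and Yamauchi close by suggesting that such estimators might exist under fixed effects when outcomes are measured repeatedly.

The obstacle is the order in which data arrive. Suppose that one equation is right and the other is arbitrary. The fixed effect in the correct equation should be estimated from *later* periods, because the arbitrary equation can respond to any earlier estimation error. The fixed effect in the wrong equation should be estimated from *earlier* periods, so that it cannot respond to current shocks. These instructions are reversed when the other equation is the correct one.

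We show that this conflict has a cost of order $1/T$, and no more.

1. **An estimator (Theorem 1).** We estimate linear contrasts of fixed-length treatment histories, averaged over the middle of the panel, with bias $O(1/T)$. The correct model may differ from unit to unit. We assume sequential ignorability given the unit, overlap, boundedness, and within-unit variation in the regressors.
2. **A matching impossibility result (Theorem 2).** For every $T$, two observationally identical populations have effects that differ by order $1/T$. One satisfies the propensity model and the other the outcome model. No bias correction can close this gap.
3. **The exact size of the gap (Theorem 3).** With a constant effect, no covariates and real-valued variables, the largest standardized disagreement is $(\pi+o(1))/T$.

In the regime $N/T\to\rho\in(0,\infty)$ used by Blackwell and Yamauchi, double robustness under unrestricted feedback is therefore attainable at the $\sqrt N$ scale. At the $\sqrt{NT}$ scale that repeated outcomes offer for a constant effect, no estimator is centered under both models.

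We build on the literature on incidental parameters. The $1/T$ bias of Nickell (1981) can be reduced when the data are weakly dependent (Hahn and Kuersteiner 2011; Dhaene and Jochmans 2015). Bonhomme, Dano and Graham (2023, 2025) characterize what a single fixed-effects model identifies under unrestricted feedback. Our obstruction is different, because it arises when each model separately identifies the effect. Our estimator borrows three ideas: separate samples for separate nuisance estimates (Newey and Robins 2018), predictable regression weights (Deshpande et al. 2018), and weighting each of two estimators by the lack of fit of the other (Lewbel, Choi and Zhou 2023). The new step is to do this within each unit, using measures of fit whose product bounds the difference between the two estimators.

The results have limitations. The estimator needs repeated outcomes. It treats all coefficients as unit-specific, which excludes slowly moving regressors such as time trends. The $1/T$ lower bound also uses long memory in the unmodeled equation. Proposition 3 shows that under polynomial mixing the gap is smaller but still positive, and gives its order in the model without covariates.

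The closest work is by Arkhangelsky and Imbens (2022) and Arkhangelsky et al. (2024), who obtain double robustness across assignment and outcome models without feedback from outcomes to treatments. The latter paper also observes that augmented weighting with estimated fixed effects is not doubly robust in short panels. Huber (2026) obtains a related robustness property under strict-exogeneity conditions. We allow feedback, and our lower bound applies to every estimator.

Section 2 gives a motivating example, and Section 3 develops the main ideas without covariates. Section 4 reviews doubly robust scores for MSMs. Section 5 presents the estimator and the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Motivating Application: Campaigns That Learn

Consider the weekly effect of negative advertising on a candidate's standing in the polls. In one account, each campaign has a stable inclination to attack, while voters respond in some complicated way to everything they have seen. In another, each candidate has a stable level of support, while the campaign revises its strategy in light of every poll so far.

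The first account justifies fixed effects in the propensity score, and the second justifies them in the outcome regression. In neither account should the unmodeled party be expected to forget, since a running average of past polls retains the first week's result until election day. An analyst who wants protection under both accounts must therefore allow long memory.

## 3 Simple Illustration: A Constant Effect without Covariates

We observe $N$ independent and identically distributed units for $T\ge3$ periods, and suppress the unit index. In period $t$, treatment $D_t$ precedes outcome $Y_t$. Let $U$ collect the unit's unmeasured, time-constant traits, and let $\mathcal F_t$ be generated by $U$ and everything observed before $D_t$. Treatment is ignorable given $\mathcal F_t$, and its current effect is a constant $\tau$:

$$\mathbb E[D_t\mid\mathcal F_t]=p_t,\qquad \mathbb E[Y_t\mid\mathcal F_t,D_t]=\mu_t+\tau D_t. \tag{3.1}$$

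Here $p_t$ and $\mu_t$ are $\mathcal F_t$-measurable. The two fixed-effects models are

$$\text{(P)}\quad p_t=\alpha\ \text{ for all }t,\qquad\qquad\text{(O)}\quad \mu_t=\eta\ \text{ for all }t,$$

where $\alpha$ and $\eta$ are functions of $U$. Let $\mathcal S$ be the class of populations with $D_t\in\{0,1\}$, $Y_t\in[0,1]$ and $p_t\in[1/4,3/4]$ that satisfy (3.1) and at least one of (P) and (O).

Write $e_t=Y_t-\tau D_t$ and define

$$M_{P,t}=(e_t-e_{t-1})(D_t-D_{t+1}),\qquad M_{O,t}=(e_t-e_{t+1})(D_t-D_{t-1}).$$

Say that there is *no feedback* if the law of $D_t$ given $\mathcal F_t$ depends only on $U$ and earlier treatments. Say that there is *no carryover* if the law of $e_t$ given $(\mathcal F_t,D_t)$ depends only on $U$ and earlier values of $e$.

**Proposition 1.** *Consider populations in $\mathcal S$.*

*(i) Under (P), $\mathbb EM_{P,t}=0$, and under (O), $\mathbb EM_{O,t}=0$. Each condition identifies $\tau$ and gives an estimator with root mean squared error $O\{(NT)^{-1/2}\}$ in its own model.*

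*(ii) With no feedback, $\mathbb EM_{P,t}=0$ under both models. With no carryover, $\mathbb EM_{O,t}=0$ under both models.*

Exact double robustness thus survives either kind of dynamics alone. When both are allowed, every score of this product form does poorly.

**Proposition 2.** *Let $S$ be the sum of $\sum_{s,t}A_{st}e_sD_t$ and an affine function of $(e,D)$, with nonrandom coefficients and $\operatorname{tr}A=1$. Then $\sup_{\mathcal S}|\mathbb ES|\ge 1/(66\sqrt T)$.*

The trace fixes the scale. If a score differences out both fixed effects and treatments are i.i.d., its expected derivative in $\tau$ is $-\operatorname{Var}(D_t)\operatorname{tr}A$. The proposition covers the within score, first differences, forward deviations, sample splitting with unit means, and linear jackknife combinations of these scores.

A nonlinear score does better. Split the panel into three consecutive blocks of about equal length, and let bars denote block means. Define

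$$S_P=\operatorname*{avg}_{t\in\text{block }2}(e_t-\bar e_1)(D_t-\bar D_3),\qquad S_O=\operatorname*{avg}_{t\in\text{block }2}(e_t-\bar e_3)(D_t-\bar D_1).$$

Each has mean zero in its own model. Measure the lack of fit of the two models by

$$r_P^2=(\bar D_2-\bar D_1)^2+(\bar D_2-\bar D_3)^2,\qquad r_O^2=(\bar e_2-\bar e_1)^2+(\bar e_2-\bar e_3)^2.$$

The difference $S_P-S_O$ equals $(\bar e_2-\bar e_1)(\bar D_2-\bar D_3)-(\bar e_2-\bar e_3)(\bar D_2-\bar D_1)$, so its absolute value is at most $r_Pr_O$. Consequently

$$\frac{r_O^2S_P+r_P^2S_O}{r_P^2+r_O^2}$$

is within $r_P^2/2$ of $S_P$ and within $r_O^2/2$ of $S_O$. Whichever model is correct has $\mathbb Er^2=O(1/T)$, so the combined score has bias $O(1/T)$. Section 5 extends this argument to MSMs.

## 4 Review of Marginal Structural Models and Doubly Robust Scores

Now let covariates $X_t$ precede a binary $D_t$, and include them in $\mathcal F_t$. Fix $k\ge0$ and a pattern $d=(d_0,\dots,d_k)\in\{0,1\}^{k+1}$. Let $Y_{t+k}(d)$ be the outcome when $D_t,\dots,D_{t+k}$ are set to $d$ and earlier treatments keep their natural values. An MSM describes how $\mathbb EY_{t+k}(d)$ depends on $d$ (Robins, Hernán and Brumback 2000).

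Define $\mu_{t,j}=\mathbb E[Y_{t+k-j}(d_j,\dots,d_k)\mid\mathcal F_t]$. Sequential ignorability given $\mathcal F_t$ yields

$$\mu_{t,k}=\mathbb E[Y_t\mid\mathcal F_t,D_t=d_k],\qquad \mu_{t,j}=\mathbb E[\mu_{t+1,j+1}\mid\mathcal F_t,D_t=d_j]\quad(j<k). \tag{4.1}$$

Let $V_t$ and $W_t$ be regressors of fixed dimension, observed before $D_t$, each containing a constant. The working propensity score is $F(V_t'a)$, where $F$ is the logistic or standard normal distribution function. The working model for $\mu_{t,j}$ is $W_t'h_j$. With $h=(h_0,\dots,h_k)$, define weights and residuals by

$$\omega_{t,j}(a)=\prod_{l=0}^j\frac{1\{D_{t+l}=d_l\}}{F(V_{t+l}'a)^{d_l}\{1-F(V_{t+l}'a)\}^{1-d_l}},$$

$$e_{s,j}(h)=W_{s+1}'h_{j+1}-W_s'h_j\quad(j<k),\qquad e_{s,k}(h)=Y_s-W_s'h_k.$$

The augmented inverse probability weighted score is

$$\psi_t(a,h)=W_t'h_0+\sum_{j=0}^k\omega_{t,j}(a)\,e_{t+j,j}(h).$$

For bounded $\mathcal F_t$-measurable $a$ and $h$,

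$$\mathbb E[\psi_t(a,h)\mid\mathcal F_t]=\mu_{t,0}\quad\text{if either }a\text{ or }h\text{ is correct.} \tag{4.2}$$

If $h$ is correct, every weighted residual has conditional mean zero by (4.1). If $a$ is correct, set $\omega_{t,-1}=1$ and rearrange the score as $\omega_{t,k}Y_{t+k}+\sum_j(\omega_{t,j-1}-\omega_{t,j})W_{t+j}'h_j$. The first term has conditional mean $\mu_{t,0}$ by (4.1), and the others have conditional mean zero.

## 5 Doubly Robust Fixed-effect Estimators

### 5.1 Setting and Assumptions

Fix known constants $c\in(0,1/4]$ and $K\ge2$, and an integer $L\ge1$.

**Assumption 1 (Unit-specific sequential ignorability).** *Units are i.i.d. Observed variables equal their potential values under the treatments received. For every $t$, the collection of potential outcomes and covariates realized after $D_t$, under all treatment histories, is independent of $D_t$ given $\mathcal F_t$.*

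**Assumption 2 (Regularity).** *Potential outcomes, $V_t$ and $W_t$ have norm at most one, and $c\le\mathbb P(D_t=1\mid\mathcal F_t)\le1-c$.*

Call a sequence $Z_t$ *persistently exciting* if $\mathbb E[\sum_{s=t}^{t+L-1}Z_sZ_s'\mid\mathcal F_t]\succeq cI$ for every $t\le T-L+1$.

**Assumption 3 (One correct model).** *For almost every value of $U$, at least one of the following holds.*

*(P) There is $\alpha=\alpha(U)$ with $|\alpha|\le K$ such that $\mathbb P(D_t=1\mid\mathcal F_t)=F(V_t'\alpha)$ for all $t$, and $V_t$ is persistently exciting.*

*(O) For each pattern of interest, there are $\eta_j=\eta_j(U)$ with $|\eta_j|\le K$ such that $\mu_{t,j}=W_t'\eta_j$ for all $t$ and $j$, and $W_t$ is persistently exciting.*

The specification in (P) is that of Blackwell and Yamauchi, with slopes as well as intercepts allowed to vary across units. The specification in (O) holds when the conditional means of $Y_t$ and $W_{t+1}$ are linear in $(W_t,D_t)$ with unit-specific coefficients. Section 3 is the case $k=0$ and $V_t=W_t=1$.

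Choose a positive multiple $n$ of $k+1$ with $n\le T/4$. We reserve the first and last $n$ periods for estimating fixed effects, and put $\mathcal T=\{n+1,\dots,T-n-k\}$. For fixed weights $\gamma_d$, the target is

$$\theta=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\sum_d\gamma_d\,\mathbb EY_{t+k}(d)=\mathbb E\bar\theta,\qquad \bar\theta=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\sum_d\gamma_d\,\mu_{t,0}(d).$$

Any time-invariant treatment coefficient of a linear MSM has this form, for every choice of $n$. Write $\sigma^2=\operatorname{Var}(\bar\theta)$ for the heterogeneity in effects. For the constant effect of Section 3, $\sigma=0$.

### 5.2 Proposed Method

Least squares weights depend on later regressors, which may respond to current shocks. We replace them with a version of the predictable weights of Deshpande et al. (2018). Given regressors $Z_1,\dots,Z_q$ in a block, set $\kappa=8L^3/c^2$, $R_0=I$, and

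$$\lambda_s=\frac{\kappa}{\kappa+q-s}R_{s-1}Z_s,\qquad R_s=R_{s-1}-\lambda_sZ_s'. \tag{5.1}$$

Then $\sum_s\lambda_sZ_s'=I-R_q$, and Lemma 2 shows that $R_q$ is small.

To fit the outcome model on a block of $n$ periods, divide it into consecutive equal parts $B_0,\dots,B_k$. On $B_j$, compute (5.1) with $Z_s=1\{D_s=d_j\}W_s$. Working backward, set

$$\check\eta_k=\sum_{s\in B_k}\lambda_sY_s,\qquad \check\eta_j=\sum_{s\in B_j}\lambda_sW_{s+1}'\check\eta_{j+1}. \tag{5.2}$$

For each unit and pattern, the method has four steps.

1. **First block.** Let $\hat\alpha$ maximize the treatment likelihood over $|a|\le K$. Let $\hat\eta$ be (5.2), with each $\check\eta_j$ projected onto the ball of radius $K$.

2. **Middle block.** Let $\Psi(a,h)=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\psi_t(a,h)$. Let $G_a$ and $G_h$ be its gradients at $(\hat\alpha,\hat\eta)$.

3. **Last block.** Let $\tilde\eta$ be (5.2). Using (5.1) with $Z_s=V_s$, set
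$$\tilde\alpha=\hat\alpha+\sum_s\lambda_s\frac{D_s-F(V_s'\hat\alpha)}{\dot F(V_s'\hat\alpha)},$$
where $\dot F$ is the density of $F$.

4. **Combination.** Define
$$\phi_P=\Psi(\hat\alpha,\hat\eta)+G_a'(\tilde\alpha-\hat\alpha),\qquad r_P^2=|G_h|^2+|\tilde\alpha-\hat\alpha|^2,$$
$$\phi_O=\Psi(\hat\alpha,\hat\eta)+G_h'(\tilde\eta-\hat\eta),\qquad r_O^2=|G_a|^2+|\tilde\eta-\hat\eta|^2,$$
$$\phi(d)=\frac{r_O^2\phi_P+r_P^2\phi_O}{r_P^2+r_O^2}.$$
If the denominator is zero, use the common value of $\phi_P$ and $\phi_O$.

The gradient $G_h$ measures covariate imbalance, so it is a diagnostic for the propensity model. The gradient $G_a$ is a weighted mean of residuals, so it is a diagnostic for the outcome model.

Let $\phi_i=\sum_d\gamma_d\phi_i(d)$ for unit $i$. The estimator is $\hat\theta=N^{-1}\sum_i\phi_i$, and $\hat s^2$ denotes the sample variance of the $\phi_i$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is a constant $C$, depending only on $c,K,L,k,\gamma,F$ and the regressor dimensions, for which the following are true.*

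*(i) Almost surely, $|\mathbb E[\phi-\bar\theta\mid U]|\le C/n$ and $\mathbb E[(\phi-\bar\theta)^4\mid U]\le C/n^2$. With the largest admissible $n$,*

$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le C\left(\frac{\sigma}{\sqrt N}+\frac1{\sqrt{NT}}+\frac1T\right).$$

*(ii) With that $n$, let $N,T\to\infty$. Then $\sqrt N(\hat\theta-\theta)/\hat s\to\mathcal N(0,1)$ in distribution if either*

- *$\sigma$ is bounded away from zero and $N/T^2\to0$; or*
- *$\sigma=0$, $T\operatorname{Var}(\phi)$ is bounded away from zero, and $N/T\to0$.*

*(iii) If both models hold for all units, $\hat\theta$ is within $C/n$ in $L^4$ of the infeasible estimator that replaces each $\phi(d)$ by $\Psi(\alpha,\eta)$.*

When $N/T\to0$, we can take $n=o(T)$ with $n/\sqrt{NT}\to\infty$. If both models are right, part (iii) then shows that estimating the fixed effects has no first-order cost.

### 5.3 Limits to Double Robustness

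The term $1/T$ in Theorem 1 reflects a failure of identification.

**Theorem 2.** *(i) For every $T$, there are two populations in $\mathcal S$ with binary outcomes and the same distribution of observed data. The first satisfies (O) with $\tau=0$. The second satisfies (P) with*

$$\tau=\frac1{50(T+2)}.$$

*(ii) Uniformly in $N\ge1$ and $T\ge3$,*

$$\inf_{\hat\tau}\ \sup_{\mathcal S}\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2}\asymp\frac1{\sqrt{NT}}+\frac1T.$$

*(iii) Fix any $k$, take $V_t=W_t=1$ and the largest admissible $n$, and let $\theta$ contrast two patterns that differ only in their last entry. Over all populations satisfying Assumptions 1–3, the minimax root mean squared error is of order $N^{-1/2}+T^{-1}$.*

In the first population, outcomes are fair coin flips and treatments adapt to the whole past. In the second, treatments are unit-specific coin flips and outcomes remember the whole past. The construction adapts the classical ambiguity between contagion and heterogeneity (Feller 1943) so that the two explanations imply different causal effects.

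Part (i) shows that the growth conditions in Theorem 1(ii) are necessary. Any estimator has the same distribution in both populations. Its error, scaled by $\sqrt{NT}$, can therefore have a centered normal limit in both only if $N/T\to0$. Now mix each population in equal parts with a fixed population that has heterogeneous effects. The same argument shows that a centered normal limit at rate $\sqrt N$ requires $N/T^2\to0$.

Allowing real-valued variables lets us find the leading constant.

**Theorem 3.** *Let $T\ge5$, and let $D_t$ and $Y_t$ be real-valued and square integrable. Suppose that two populations satisfy (3.1) and have the same observed distribution. One satisfies (P), with effect $\tau_P$ and $\mathbb E(D_t-\alpha)^2=\sigma_D^2>0$ for all $t$. The other satisfies (O), with effect $\tau_O$ and $\mathbb E(Y_t-\tau_OD_t-\eta)^2\le\sigma_Y^2$ for all $t$, where $\sigma_Y>0$. Then*

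$$|\tau_P-\tau_O|\le\frac{\pi}{\sqrt{T(T-4)}}\,\frac{\sigma_Y}{\sigma_D}.$$

*Conversely, for every $\vartheta\in(0,\pi)$ and all sufficiently large $T$, there is such a pair of Gaussian populations with $\tau_P-\tau_O=\vartheta\sigma_Y/(T\sigma_D)$.*

The upper bound covers binary treatments, for which $\sigma_D^2=\mathbb E[\alpha(1-\alpha)]$. We prove sharpness of the constant only for real-valued treatments.

### 5.4 Restricting Memory

An analyst may be willing to assume that the unmodeled equation forgets. Fix $\nu>1$ and $B>0$. Let $\mathcal S_\nu\subset\mathcal S$ contain the populations that satisfy the following mixing condition: given $U$, the maximal correlation between the data up to any period $t$ and the data from period $t+m$ onward is at most $Bm^{-\nu}$ for all $m\ge1$.

**Proposition 3.** *The minimax root mean squared error for $\tau$ over $\mathcal S_\nu$ is of order $(NT)^{-1/2}+T^{-1-\nu}$. For every $T$, this class contains two observationally identical populations whose effects differ by order $T^{-1-\nu}$.*

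Maximal correlations bound strong mixing coefficients. Exact double robustness therefore also fails under polynomial mixing of the kind that Blackwell and Yamauchi assume.

## 6 Conclusion

With a constant effect and no covariates, either fixed-effects model identifies the effect in a short panel. Declining to choose between the models costs a bias of order $1/T$ when feedback and carryover are both unrestricted. Under Assumptions 1–3, a nonlinear combination of forward and backward fits attains this order for MSMs of any fixed length. Two open questions are whether $\pi$ is also the sharp constant for binary treatments, and whether pooling slopes across units can remove the need for persistent excitation within each unit.

## A Proofs

Throughout, $C$ may change from line to line and $\|\cdot\|_p$ is the $L^p$ norm. For a binary variable $Z$, write $Z^*=2Z-1$. When we specify a population by conditional probabilities, we generate each variable from its own independent uniform shock. This defines potential outcomes that satisfy Assumption 1.

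### A.1 A Constant Effect without Covariates

Put $\varepsilon_t=D_t-p_t$ and $u_t=e_t-\mu_t$. Then $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$, $\mathbb E[u_t\mid\mathcal F_t,D_t]=0$, and $\mathbb E[e_t\varepsilon_t\mid\mathcal F_t]=0$.

**Proof of Proposition 1.** Under (P) and (O), respectively,

$$M_{P,t}=(e_t-e_{t-1})(\varepsilon_t-\varepsilon_{t+1}),\qquad M_{O,t}=(u_t-u_{t+1})(D_t-D_{t-1}).$$

Each is a difference of two bounded martingale difference sequences. Its average over units and periods has mean zero and second moment at most $C/(NT)$.

In both scores the coefficient on $-\tau$ is $I_t=(D_t-D_{t-1})(D_t-D_{t+1})$, the indicator of the patterns 010 and 101. We have $\mathbb E[I_t\mid\mathcal F_t]\ge1/16$. By Lemma 1, independence across units and Chebyshev's inequality, the average of $I_t$ exceeds $1/32$ except with probability $C/(NT)$. Solving the sample moment condition and truncating to $[-1,1]$ proves (i).

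With no feedback, $\mathbb E[D_r\mid\mathcal F_{s+1}]$ is a function of $(U,D_1,\dots,D_s)$. Hence $\mathbb E[u_sD_r]=0$ for all $r,s$, and $\mathbb EM_{P,t}=0$ under (O). With no carryover, $\mathbb E[e_r\mid\mathcal F_s,D_s]$ is $\mathcal F_s$-measurable. Hence $\mathbb E[e_r\varepsilon_s]=0$ for all $r,s$, and $\mathbb EM_{O,t}=0$ under (P). ∎

**Proof of Proposition 2.** Take binary outcomes and $\tau=0$, and put $Q=\sum_{s,t}A_{st}Y_s^*D_t^*$. With $\operatorname{sign}(0)=0$, consider four populations in $\mathcal S$.

1. All variables are independent fair coins. Then $\mathbb EQ=0$.
2. $U=\pm1$ with equal probability. Given $U$, all starred variables are independent with mean $U/2$. Then $\mathbb EQ=\frac14\sum_{s,t}A_{st}$.
3. Treatments are fair coins, and $Y_s^*$ has conditional mean $\operatorname{sign}(\sum_{t<s}A_{st}D_t^*)$.
4. Outcomes are fair coins, and $D_t^*$ has conditional mean $\frac12\operatorname{sign}(\sum_{s<t}A_{st}Y_s^*)$.

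For at most $T$ independent fair signs $\xi_t$, the Khintchine and Cauchy–Schwarz inequalities give $\mathbb E|\sum b_t\xi_t|\ge(\sum b_t^2/2)^{1/2}\ge\sum|b_t|/\sqrt{2T}$. So $\mathbb EQ\ge\sum_{t<s}|A_{st}|/\sqrt{2T}$ in the third population, and $\mathbb EQ\ge\sum_{s<t}|A_{st}|/(2\sqrt{2T})$ in the fourth.

All starred variables have mean zero in all four populations. Thus $\mathbb ES$ equals $\mathbb EQ/4$ plus a common constant. If $|\mathbb ES|\le b$ throughout, then $|\mathbb EQ|\le8b$ throughout. Subtracting the off-diagonal entries from $\sum_{s,t}A_{st}$ gives

$$1=\operatorname{tr}A\le b\,(32+24\sqrt{2T})\le66\,b\sqrt T.\qquad∎$$

### A.2 Marginal Structural Models

**Proof of Theorem 1.** Fix a pattern and condition on $U$. Let $\bar\mu=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\mu_{t,0}$ and $\mathcal G=\mathcal F_{T-n+1}$, and note that $|\mathcal T|\ge n$. The estimates $\hat\alpha,\hat\eta$ are $\mathcal F_{n+1}$-measurable, and $G_a,G_h$ are $\mathcal G$-measurable. On the parameter balls, $\psi_t$ and its first two derivatives are bounded.

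*The combination step.* By Cauchy–Schwarz,

$$|\phi_P-\phi_O|\le|\tilde\alpha-\hat\alpha|\,|G_a|+|G_h|\,|\tilde\eta-\hat\eta|\le r_Pr_O.$$

Since $2r_Pr_O\le r_P^2+r_O^2$, every sample satisfies

$$|\phi(d)-\phi_P|\le r_P^2/2,\qquad|\phi(d)-\phi_O|\le r_O^2/2. \tag{A.1}$$

*The propensity model is correct.* By (4.2), $\mathbb E[\psi_t(\alpha,h)\mid\mathcal F_t]$ does not depend on $h$. So $\partial_h\psi_t(\alpha,h)$, which is itself free of $h$, has conditional mean zero. Lemma 1 gives $\|\partial_h\Psi(\alpha,h)\|_8\le Cn^{-1/2}$. The gradient $G_h$ differs from this by at most $C|\hat\alpha-\alpha|$. Lemma 3(i) now gives $\|r_P\|_8\le Cn^{-1/2}$.

A Taylor expansion and (A.1) yield

$$\phi(d)-\bar\mu=\{\Psi(\alpha,\hat\eta)-\bar\mu\}+G_a'(\tilde\alpha-\alpha)+O(|\hat\alpha-\alpha|^2+r_P^2). \tag{A.2}$$

The first term has mean zero by (4.2), and has $L^4$ norm at most $Cn^{-1/2}$ by Lemma 1. The second obeys the same norm bound by Lemma 3(i). Because $G_a$ is bounded and $\mathcal G$-measurable, its mean is at most $C\,\mathbb E|\mathbb E[\tilde\alpha-\alpha\mid\mathcal G]|\le C/n$ in absolute value. The remainder has $L^4$ norm at most $C/n$.

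*The outcome model is correct.* By (4.1), $\partial_a\psi_t(\hat\alpha,\eta)$ has mean zero given $\mathcal F_t$ for $t\in\mathcal T$. Also $|G_a-\partial_a\Psi(\hat\alpha,\eta)|\le C|\hat\eta-\eta|$. Lemmas 1 and 3(ii) give $\|r_O\|_8\le Cn^{-1/2}$. Since $\Psi$ is affine in $h$,

$$\phi(d)-\bar\mu=\{\Psi(\hat\alpha,\eta)-\bar\mu\}+G_h'(\tilde\eta-\eta)+O(r_O^2).$$

These terms obey the same bounds as those in (A.2), now by Lemma 3(ii).

*Combining the results.* Summing over patterns proves the conditional bounds in (i). They give $|\mathbb E\hat\theta-\theta|\le C/n$ and $\operatorname{Var}(\phi)\le2\sigma^2+C/n$, which imply the risk bound.

In either case of (ii), the standardized fourth moment of $\phi$ is bounded. Lyapunov's theorem applies, and $\hat s^2/\operatorname{Var}(\phi)\to1$ in probability. The standardized bias is $O(\sqrt N/T)$ in the first case and $O(\sqrt{N/T})$ in the second.

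If both models hold, (A.2) gives

$$\phi(d)-\Psi(\alpha,\eta)=\partial_h\Psi(\alpha,\eta)'(\hat\eta-\eta)+G_a'(\tilde\alpha-\alpha)+O(|\hat\alpha-\alpha|^2+r_P^2).$$

Every term is bounded by a product of two factors with $L^8$ norm $O(n^{-1/2})$. This proves (iii). ∎

### A.3 Lower Bounds

**Proof of Theorem 2.**

*The construction.* Let $\tau=1/\{50(T+2)\}$. In the second population, $U$ has density proportional to $\cos^{T+2}(\pi x)$ on $[-1/2,1/2]$, and $\mathbb E[D_t^*\mid\mathcal F_t]=U$. Thus (P) holds and the propensity lies in $[1/4,3/4]$.

We define outcomes recursively. Suppose the law through period $t-1$ has been specified. Given the observed history, let $m$ and $v$ be the posterior mean and variance of $U$. After observing $D_t=1$ or $D_t=0$, the posterior mean becomes

$$m^{(1)}=m+\frac v{1+m}\qquad\text{or}\qquad m^{(0)}=m-\frac v{1-m}.$$

Set $b_t=\tau(1-m^2)/v$ and

$$\mathbb E[Y_t^*\mid\mathcal F_t,D_t=d]=b_t\,(m^{(d)}-U). \tag{A.3}$$

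We show below that $0<b_t\le1/2$ for every history, so this is a valid law. The effect of $D_t$ on $Y_t$ is $b_t(m^{(1)}-m^{(0)})/2=\tau$, for every history and every $U$.

Averaging (A.3) over the posterior of $U$ gives zero. In the observed data, $Y_t$ is therefore a fair coin independent of $D_t$ and the past. Define the first population to have a constant $U$ and exactly these observed conditional probabilities. It satisfies (O) with $\eta=1/2$ and no effect, and its propensities lie in $[1/4,3/4]$.

*The bound on $b_t$.* Suppose $b_s\le1/2$ for $s<t$. The posterior density is $f(x)\propto\cos^{T+2}(\pi x)e^{\ell(x)}$, where $\ell$ is the log likelihood. Each treatment contributes a factor $1\pm x$, and each outcome contributes a factor $1\pm b_s(m^{(d)}-x)$. These affine factors are at least $1/2$, with logarithmic derivatives bounded by 2 and 1, respectively. Hence $|\ell'|\le3T$ and $|\ell''|\le5T$.

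Let $y^2=\int\tan^2(\pi x)f(x)\,dx$. Integrating the derivative of $\tan(\pi x)f(x)$, which vanishes at both endpoints, gives

$$(T+1)y^2=1+\frac1\pi\int\ell'(x)\tan(\pi x)f(x)\,dx\le1+Ty.$$

Thus $y\le1$. Both $f$ and $f'$ vanish at the endpoints, so

$$J:=\int\frac{(f')^2}f=-\int(\log f)''f\le\pi^2(T+2)(1+y^2)+5T\le25(T+2).$$

Applying Cauchy–Schwarz to $1=-\int(x-m)f'(x)\,dx$ gives $vJ\ge1$. Therefore $b_t\le\tau J\le1/2$. This completes the induction and proves (i).

*The minimax rates.* Theorem 1 gives both upper bounds; for $T=3$ in (ii), use the estimator zero. By (i), every estimator has error at least $\tau/2$ in one of the two populations. This also applies in (iii), since the effect of the last treatment is $\tau$ or zero after every history.

For the sampling terms, use fair-coin treatments and Le Cam's two-point bound. In (ii), let $Y_t$ be Bernoulli with mean $1/2+bD_t$, and compare $b=0$ with $b=1/(4\sqrt{NT})$. In (iii), let its mean be $1/2+UD_t/4$, where $U$ is Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt N)$. In each comparison the Kullback–Leibler divergence between the samples is bounded, and the targets differ by the required order. ∎

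**Proof of Theorem 3.** Rescale so that $\sigma_D=\sigma_Y=1$.

*Upper bound.* Put $\delta=\tau_P-\tau_O$ and $e_t=Y_t-\tau_OD_t$. In the first population, $\varepsilon_t=D_t-\alpha$ is orthogonal in $L^2$ to $\alpha$ and to past observations, and $\langle\varepsilon_t,e_t\rangle=\delta$. In the second, $u_t=e_t-\eta$ is orthogonal to $\eta$, to past observations and to $D_t$.

Let $\Pi_t$ be projection onto the linear span of $(D_s,Y_s)_{s\le t}$. Let $\Pi_t^-$ be the same projection with $Y_t$ omitted. On observed variables, these projections agree in the two populations. Define

$$v_t=\|\alpha-\Pi_t\alpha\|_2^2,\qquad w_t=\|\eta-\Pi_t\eta\|_2^2,$$

and define $v_t^-,w_t^-$ using $\Pi_t^-$.

The innovations $x_t=D_t-\Pi_{t-1}D_t$ and $y_t=e_t-\Pi_t^-e_t$ satisfy

$$\|x_t\|_2^2=1+v_{t-1},\qquad\langle\varepsilon_t,x_t\rangle=1,\qquad\|y_t\|_2^2\le1+w_t^-\le\frac t{t-1}\quad(t\ge2).$$

The last inequality follows by predicting $\eta$ with the mean of $e_1,\dots,e_{t-1}$.

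Write $e_t=\Pi_{t-1}e_t+g_tx_t+y_t$. Since $g_tx_t=\Pi_t^-\eta-\Pi_{t-1}\eta$, we have $g_t^2\le w_{t-1}-w_t^-$. Taking the inner product with $\varepsilon_t$, and using $y_t\perp D_t$, gives $\delta=g_t-\langle\alpha,y_t\rangle$. Moreover, $\langle\alpha,y_t\rangle^2=\|y_t\|_2^2\,(v_t^--v_t)$. Hence

$$|\delta|\sqrt{\frac{t-1}t}\le\sqrt{w_{t-1}-w_t^-}+\sqrt{v_t^--v_t}. \tag{A.4}$$

Let $a_t=\sin\{\pi t/(2T)\}$. Predicting $a_t\alpha$ by $a_{t-1}\Pi_{t-1}\alpha+(a_t-a_{t-1})D_t$ gives

$$a_t^2v_t^-\le a_{t-1}^2v_{t-1}+(a_t-a_{t-1})^2.$$

Predicting $a_t\eta$ by $a_{t-1}\Pi_t^-\eta+(a_t-a_{t-1})e_t$ gives

$$a_t^2w_t\le a_{t-1}^2w_t^-+(a_t-a_{t-1})^2.$$

We have $a_0=0$, and Cauchy–Schwarz on each interval $[t-1,t]$ gives $\sum_t(a_t-a_{t-1})^2\le\pi^2/(8T)$. Telescoping yields

$$\sum_ta_t^2(v_t^--v_t)\le\frac{\pi^2}{8T},\qquad\sum_ta_{t-1}^2(w_{t-1}-w_t^-)\le\frac{\pi^2}{8T}.$$

Multiply (A.4) by $a_{t-1}$, use $a_{t-1}\le a_t$, and take the Euclidean norm over $t=2,\dots,T$:

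$$|\delta|\left(\sum_{t=1}^{T-1}\frac{t\,a_t^2}{t+1}\right)^{1/2}\le\frac{\pi}{\sqrt{2T}}.$$

Finally, $\sum_{t<T}a_t^2=(T-1)/2$ and $\sum_{t<T}a_t^2/(t+1)\le\pi^2/8<3/2$. The sum in parentheses is therefore at least $(T-4)/2$, which proves the bound.

*Sharpness.* Let $\delta=\vartheta/T$ and

$$f(s)=\frac\vartheta2\cot\left(\frac{\vartheta s}2+\frac{\pi-\vartheta}4\right).$$

This function is positive on $[0,1]$ and solves $f'=-f^2-\vartheta^2/4$. Starting from $v_0=w_0=f(0)/T$, define

$$w_t^-=w_{t-1}-\frac{\delta^2(1+v_{t-1})}4,\qquad w_t=\frac{w_t^-}{1+w_t^-},\qquad v_t=\frac{v_{t-1}}{1+v_{t-1}}-\frac{\delta^2}{4(1+w_t^-)}.$$

Both $Tv_t$ and $Tw_t$ follow Euler's scheme for this differential equation, with step $1/T$ and local error $O(T^{-2})$. Thus $Tv_t$, $Tw_t$ and $Tw_t^-$ all equal $f(t/T)+O(1/T)$, and are positive for large $T$.

Take independent centered normal variables $x_t,y_t,\zeta,\zeta'$ with variances $1+v_{t-1}$, $1+w_t^-$, $v_T$ and $w_T$. Starting from $\alpha_0=\eta_0=0$, set

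$$D_t=\alpha_{t-1}+x_t,\qquad\alpha_t=\alpha_{t-1}+\frac{v_{t-1}x_t}{1+v_{t-1}}-\frac{\delta y_t}{2(1+w_t^-)},$$

$$Y_t=\eta_{t-1}+\frac{\delta x_t}2+y_t,\qquad\eta_t=\eta_{t-1}+\frac{\delta x_t}2+\frac{w_t^-y_t}{1+w_t^-}.$$

Let $\alpha=\alpha_T+\zeta$ and $\eta=\eta_T+\zeta'$. The recursions give

$$\operatorname{Var}(\alpha-\alpha_{t-1})=\operatorname{Cov}(x_t,\alpha)=v_{t-1},\qquad\operatorname{Var}(\eta-\eta_{t-1}-\delta x_t/2)=\operatorname{Cov}(y_t,\eta)=w_t^-.$$

It follows that $D_t-\alpha$ has variance one and is uncorrelated with $\alpha$ and past observations. Its covariances with $x_t$ and $y_t$ are $1$ and $\delta/2$, so its covariance with $Y_t$ is $\delta$. By joint normality, (3.1) and (P) hold with $U=\alpha$ and effect $\delta$.

Likewise, $Y_t-\eta$ has variance one and is uncorrelated with $\eta$, $D_t$ and past observations. So (3.1) and (O) hold with $U=\eta$ and effect zero. ∎

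### A.4 Restricting Memory

**Proof of Proposition 3.**

*Upper bound.* We may assume $T\ge10$. Take three blocks of length $q=\lfloor T/5\rfloor$, separated by gaps of length $q$, with the first starting in period 1. Summing over the cyclic permutations $(j,l,r)$ of $(1,2,3)$, define

$$S=\sum\ \operatorname*{avg}_{t\in\text{block }j}(e_t-\bar e_l)(D_t-\bar D_r).$$

Under (O) and (P), respectively, a summand equals

$$\operatorname{avg}(u_tD_t)-\bar u_j\bar D_r-\bar u_l(\bar D_j-\bar D_r),\qquad\operatorname{avg}(e_t\varepsilon_t)-\bar e_l\bar\varepsilon_j-(\bar e_j-\bar e_l)\bar\varepsilon_r.$$

In both cases $\mathbb ES^2\le C/T$. Given $U$, the mean of $S$ is a sum of covariances between means of different blocks. Each block mean has conditional variance at most $C/T$, because $\nu>1$. Hence $|\mathbb ES|\le CT^{-1-\nu}$.

The coefficient on $-\tau$ in $S$ is

$$\sum_j\bar D_j(1-\bar D_j)+\frac12\sum_{j<l}(\bar D_j-\bar D_l)^2\ \ge\ \frac1q\sum_{t=1}^q\zeta_t,\qquad\zeta_t=\frac1q\sum_{s<t}1\{D_s\ne D_t\}.$$

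Here $0\le\zeta_t\le1$ and $\mathbb E[\zeta_t\mid\mathcal F_t]\ge(t-1)/(4q)$. As in Proposition 1, the average coefficient across units exceeds $1/32$ except with probability $C/(NT)$. The truncated moment estimator attains the stated rate.

*Lower bound.* The two populations that give $(NT)^{-1/2}$ in Theorem 2 are independent over time, so they lie in $\mathcal S_\nu$. For the other term, repeat construction (A.3) with $U=\pm z$ equally likely and $\tau=z^2/4$. Here $z^2=aT^{-1-\nu}$ for a small constant $a$, so $z^2T^2\le a$.

Let $m_t$ be the posterior mean after period $t$. While $b_s\le1/2$, the posterior log odds are at most $6zT$ in absolute value. Hence $|m_t|\le3z^2T\le z/2$, and the posterior variance is $z^2-m_t^2$. This gives $b_{t+1}\le1/3$, so the construction is valid. It also gives $b_{t+1}=1/4+O(m_t^2/z^2)$.

It remains to verify mixing for three laws: the second population given $U=x$ for $x=\pm z$, and the first population, for which we put $x=0$. Compare each with the product law $P_0$ under which $D_t^*$ and $Y_t^*$ have means $x$ and $-x/4$. The likelihood ratio for period $t$ is $1+O(|m_{t-1}|+z^2)$. For small $a$, all partial products, including the full ratio $\Lambda$, therefore lie in $[1/2,2]$.

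The increments of $m_t$ are $O(z^2)$ and have conditional mean zero under the observed law. That law's one-period probabilities differ from those of $P_0$ by $O(z)$, so the increments have conditional mean $O(z^3)$ under $P_0$. Thus $\mathbb E_0m_t^2\le C(Tz^4+T^2z^6)\le CTz^4$. Since the partial likelihood ratios form a $P_0$-martingale,

$$\mathbb E_0(\Lambda-1)^2\le C\sum_t(\mathbb E_0m_{t-1}^2+z^4)\le Ca^2T^{-2\nu}.$$

Let $f$ and $g$ depend on disjoint sets of periods, with mean zero and variance one under $P_0$. Then $\mathbb E_0(fg)^2=1$. By Cauchy–Schwarz, $|\mathbb Efg|$, $|\mathbb Ef|$ and $|\mathbb Eg|$ are at most $CaT^{-\nu}$. Since $\Lambda\ge1/2$, both variances are at least $1/2$. Every maximal correlation is therefore at most $CaT^{-\nu}$, which is below $BT^{-\nu}$ for small $a$. ∎

## B Supporting Lemmas

### B.1 Lemmas

The first lemma is a form of Burkholder's inequality.

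**Lemma 1.** *If $\xi_t$ is $\mathcal F_{t+k+1}$-measurable and $\mathbb E[\xi_t\mid\mathcal F_t]=0$, then $\|\sum_t\xi_t\|_8\le C_k(\sum_t\|\xi_t\|_8^2)^{1/2}$. The same holds conditionally on the initial $\sigma$-field.*

**Lemma 2.** *Let $Z_1,\dots,Z_q$ be adapted to a filtration $\mathcal G_s$, with $|Z_s|\le1$ and $\mathbb E[\sum_{j=s+1}^{s+L}Z_jZ_j'\mid\mathcal G_s]\succeq c^2I$ for $0\le s\le q-L$. Conditionally on $\mathcal G_0$, the recursion (5.1) satisfies $\max_s\|\lambda_s\|_8\le C/q$ and $\|R_q\|_8\le C/q$.*

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Condition on $U$, and let $\mathcal G=\mathcal F_{T-n+1}$.*

*(i) Under Assumption 3(P), $\|\hat\alpha-\alpha\|_8+\|\tilde\alpha-\alpha\|_8\le Cn^{-1/2}$ and $\mathbb E|\mathbb E[\tilde\alpha-\alpha\mid\mathcal G]|\le C/n$.*

*(ii) Under Assumption 3(O), $\|\hat\eta-\eta\|_8+\|\tilde\eta-\eta\|_8\le Cn^{-1/2}$ and $|\mathbb E[\tilde\eta-\eta\mid\mathcal G]|\le C/n$.*

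### B.2 Proof of Lemmas

**Proof of Lemma 1.** Split the indices into residue classes modulo $k+1$. Each class gives a martingale difference sequence. Apply Burkholder's inequality and then Minkowski's inequality. ∎

**Proof of Lemma 2.** The steps $\epsilon_s=\kappa/(\kappa+q-s)$ increase and are at most one. Let $x_s'$ be a row of $R_s$, and put $z_s=x_{s-1}'Z_s$. Then $x_s=x_{s-1}-\epsilon_sz_sZ_s$, so

$$|x_s|^2\le|x_{s-1}|^2-\epsilon_sz_s^2\le1.$$

For $s<j\le s+L$, we have $|x_s'Z_j|\le\sum_{l=s+1}^j|z_l|$. Therefore $\sum_{j=s+1}^{s+L}(x_s'Z_j)^2\le L^2\sum_{l=s+1}^{s+L}z_l^2$, and

$$\mathbb E[|x_{s+L}|^2\mid\mathcal G_s]\le(1-c^2\epsilon_{s+1}/L^2)\,|x_s|^2.$$

We iterate this over consecutive windows. Monotonicity of the steps gives

$$\sum_{l=0}^{\lfloor s/L\rfloor-1}\epsilon_{lL+1}\ge\frac1L\sum_{j=1}^s\epsilon_j-2\ge\frac\kappa L\log\frac{\kappa+q}{\kappa+q-s}-2.$$

Since $c^2\kappa/L^3=8$,

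$$\mathbb E[|x_s|^8\mid\mathcal G_0]\le\mathbb E[|x_s|^2\mid\mathcal G_0]\le C\left(\frac{\kappa+q-s}{\kappa+q}\right)^8.$$

Thus $\|R_s\|_8\le C(\kappa+q-s)/(\kappa+q)$. Both claims follow from (5.1). ∎

**Proof of Lemma 3.** Lemma 2 applies with $\mathcal G_s=\mathcal F_{s+1}$ to $Z_s=V_s$ under (P). By overlap, it also applies to $Z_s=1\{D_s=d_j\}W_s$ under (O).

(i) On $[-K,K]$, the second derivatives of $\log F$ and $\log(1-F)$ are bounded above by a negative constant. Comparing the first-block likelihoods at $\hat\alpha$ and $\alpha$ gives $|\hat\alpha-\alpha|\le C|S|/\lambda_{\min}(H)$. Here $S$ is the score at $\alpha$ and $H=\sum_{s\le n}V_sV_s'$. Lemma 1 gives $\|S\|_8\le C\sqrt n$.

Divide $H$ into windows of length $L$, and center each window's sum at its conditional mean. Persistent excitation, Lemma 1 and Markov's inequality give $\mathbb P\{\lambda_{\min}(H)<cn/(4L)\}\le Cn^{-4}$. Since $|\hat\alpha-\alpha|\le2K$, we obtain $\|\hat\alpha-\alpha\|_8\le Cn^{-1/2}$.

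On the last block, a Taylor expansion gives

$$\tilde\alpha-\alpha=\sum_s\lambda_s\frac{D_s-F(V_s'\alpha)}{\dot F(V_s'\hat\alpha)}+R_n(\hat\alpha-\alpha)+O\Big(|\hat\alpha-\alpha|^2\sum_s|\lambda_s|\Big).$$

The first sum is a martingale. By Lemmas 1 and 2, the error has conditional mean $O(n^{-1}+|\hat\alpha-\alpha|^2)$ given $\mathcal G$. Its conditional $L^8$ norm is $O(n^{-1/2}+|\hat\alpha-\alpha|^2)$. The bound on $\hat\alpha$, together with $|\hat\alpha-\alpha|^2\le2K|\hat\alpha-\alpha|$, completes (i).

(ii) On either block, let $R^{(j)}$ be the final matrix of (5.1) on $B_j$. For $j<k$, let $M_j=\sum_{s\in B_j}\lambda_sW_{s+1}'$. Since $\lambda_s=0$ unless $D_s=d_j$,

$$\check\eta_j-\eta_j=\sum_{s\in B_j}\lambda_se_{s,j}(\eta)-R^{(j)}\eta_j+M_j(\check\eta_{j+1}-\eta_{j+1}),$$

where the last term is absent for $j=k$.

Condition on the information at the start of $B_j$. By (4.1), the first sum is a martingale, and Lemmas 1 and 2 bound its $L^8$ norm by $Cn^{-1/2}$. Lemma 2 also gives $\|R^{(j)}\|_8\le C/n$ and $\|M_j\|_8\le C$. The matrix $M_j$ is known at the start of $B_{j+1}$. Backward induction on $j$ therefore shows that $\check\eta_j-\eta_j$ has conditional mean $O(1/n)$ and conditional $L^8$ norm $O(n^{-1/2})$.

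This proves the claims for $\tilde\eta$. Projection onto a ball containing $\eta_j$ cannot increase the error, which proves the claim for $\hat\eta$. ∎
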